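# Exact local rates of the line-search eigenpair method for regular quadratic root-difference problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IMGE algorithm of Yang and Xia minimizes $x^TAx-\sqrt{x^TBx}$ over an elliptic annulus by Frank-Wolfe steps in two hidden variables. We determine its asymptotic rate under exact line search on regular instances, where the smallest eigenvalue at the solution is simple and nonzero and an explicit curvature ratio $\kappa$ is positive. The worst error factor per iteration over all starting points has a closed form, equal to $1-\frac{4}{3\kappa}+O(\kappa^{-2})$. For almost every $\kappa$ and almost every start near the solution, the stepsizes lock onto a cycle and the factor is an explicit number $R(\kappa)$. If $\kappa$ is uniform on $[\kappa_0,2\kappa_0]$ and $\kappa_0\to\infty$, then $\sqrt\kappa\log(1/R(\kappa))$ converges in law to an explicit positive, finite random variable. In this local sense, order $\sqrt\kappa$ eigenpairs per digit are typically necessary and sufficient for the algorithm, while some open sets of instances need order $\kappa$. A nonregular example shows that the $O(1/\sqrt k)$ guarantee stated for the subproblem solutions fails in general.

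## 1 Introduction

We study the problem
$$
{\rm (QR)}\qquad \min_{x\in\mathbb R^n}\ q(x)=x^TAx-\sqrt{x^TBx}\quad{\rm s.t.}\quad \alpha\le x^TCx\le\beta,
$$
where $n\ge3$, $0<\alpha<\beta$, the matrices are symmetric, and $B,C\succ0$. Yang and Xia [1] showed that it is equivalent to the convex problem
$$
{\rm (HP)}\qquad \min_{(s,t)\in\Omega} f(s,t)=s-\sqrt t,\qquad \Omega=\{(x^TAx,x^TBx):\alpha\le x^TCx\le\beta\}.
$$

Put $\omega(t)=1/(2\sqrt t)$. At $(s_k,t_k)\in\Omega$, their iterative minimum generalized eigenpair (IMGE) algorithm uses one eigenpair to find a minimizer $\hat x_k$ of $x^T(A-\omega(t_k)B)x$ on the annulus. We call its image $(\hat s_k,\hat t_k)\in\Omega$ an *atom*. The update is
$$
(s_{k+1},t_{k+1})=(1-\gamma_k)(s_k,t_k)+\gamma_k(\hat s_k,\hat t_k).
$$
Unless stated otherwise, $\gamma_k\in[0,1]$ is chosen by exact line search.

Let $(s^*,t^*)$ solve (HP), and let $F_k=f(s_k,t_k)-f(s^*,t^*)$. Theorem 5 of [1] gives $F_k=O(1/k)$. The experiments in [1, Section 6.3] are far faster: they end within seven iterations, and the last stepsizes tend to be 1. We ask how much of this speed can be guaranteed.

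Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the pencil $(A-\omega(t^*)B,C)$, with $C$-orthonormal eigenvectors $v_i$. Put $\rho=\alpha$ if $\lambda_1>0$, and $\rho=\beta$ if $\lambda_1<0$.

**Assumption 1** (Regularity). The eigenvalue $\lambda_1$ is simple and nonzero, and
$$
\kappa:=\frac{\rho}{2(t^*)^{3/2}}\sum_{i\ge2}\frac{(v_i^TBv_1)^2}{\lambda_i-\lambda_1}>0 .
$$

The assumption persists under small changes of the data, and $\kappa$ varies continuously. Every $\kappa>0$ occurs for $n=3$. Take $C=I$, $\alpha=\frac12$, $\beta=1$, $g>0$ and
$$
B={\rm diag}(\tfrac12,\tfrac32,1),\qquad A=\tfrac12B-\begin{pmatrix}1&g&0\\ g&1&0\\0&0&0\end{pmatrix}.
$$
The atom computed at $t=1$ has $\hat t=1$, so it is optimal, and $\kappa=1/(16g)$.

Linear convergence of Frank-Wolfe on curved sets with a nonvanishing gradient is classical [2, 3]. Those bounds have the form $1-c/\kappa$, with a global constant in place of $\kappa$. The recent trajectory lower bounds [4, 5] concern a vanishing gradient and sublinear rates, and the oracle lower bounds [6, 7] need high dimension.

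The closest works are [4] and [6]. For projection of a boundary point onto a ball, Halbey et al. [4] construct a slow trajectory, in which the constant $4/3$ also appears, and observe numerically that other trajectories are faster. Pokutta [6] shows that perturbations roughly double along slow trajectories, and that the starts obeying a slow envelope form a null set. To our knowledge, the exact and typical rates in the linear regime have not been determined.

Our contributions are as follows. The first three require Assumption 1 and exact line search.

1. We find the exact worst-case rate for every $\kappa$ (Theorem 1). Unit steps eventually persist if $\kappa<\frac12$ and cannot persist if $\kappa>\frac12$.

2. For almost every $\kappa$, we find the rate $R(\kappa)$ for almost every start near the solution (Theorem 2 and Corollary 2). It is nearly the worst-case rate on some open intervals of arbitrarily large $\kappa$ (Theorem 3).

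3. We find the limit law of $\sqrt\kappa\log(1/R(\kappa))$ (Theorem 4). Without momentum or randomization, the typical local cost is of the order of the square root of the worst-case cost, and no smaller.

4. We give a counterexample with $\lambda_1=0$ to Theorems 8 and 9 of [1] (Appendix A).

Several ideas come from elsewhere. With unit steps, IMGE is a self-consistent field iteration, whose local rate is known [8, 9]. Studying an optimization method as a renormalized, possibly chaotic, dynamical system follows [10]. Comparing parameter and state derivatives is standard for quadratic maps [11], as are Poisson laws for rare visits of hyperbolic maps [12]. We prove the versions that we need.

Throughout, $v(\cdot)$ denotes an optimal value. The *rate* of a run is $\limsup_k F_k^{1/k}$, and it is $0$ if the run terminates at $(s^*,t^*)$. A rate $R$ corresponds to $1/\log(1/R)$ eigenpairs per unit decrease of $\log F_k$. We write
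$$
K=\kappa+1,\qquad \varepsilon=2/\kappa,\qquad b=2+\varepsilon .
$$

Section 2 reduces the algorithm to a map of an interval. Sections 3, 4 and 5 treat the worst start, almost every start and the typical instance, respectively. Section 6 concludes.

## 2 Reduction of the IMGE algorithm to a quadratic map

In this section, we describe one step near the solution. Assumption 1 is in force through Section 6. Introduce the affine coordinates
$$
\tau=\frac{t-t^*}{2(t^*)^{3/4}},\qquad e=s-s^*-\omega(t^*)(t-t^*).
$$
Optimality gives $e\ge0$ on $\Omega$, and
$$
F:=f(s,t)-f(s^*,t^*)=e+\frac{(\sqrt t-\sqrt{t^*})^2}{2\sqrt{t^*}}=e+\frac{\tau^2}2+O(|\tau|^3).\tag{1}
$$

The function $\lambda(\omega)=\lambda_{\min}(A-\omega B,C)$ is analytic and nonzero near $\omega(t^*)$. For $t$ near $t^*$, the atom is therefore unique, with $\hat t=-\rho\lambda'$ and $\hat s=\rho(\lambda-\omega\lambda')$ at $\omega=\omega(t)$. At $t=t^*$ it is $(s^*,t^*)$. The second-order perturbation formula for $\lambda$ gives $d\hat t/dt=-\kappa$ there. Since $d\hat s=\omega\,d\hat t$, the atom has coordinates
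$$
\hat\tau=-\kappa\tau+O(\tau^2),\qquad \hat e=\kappa\tau^2/2+O(|\tau|^3).\tag{2}
$$

For $F>0$, define
$$
r=\sqrt F,\qquad y=\frac{K\tau^2}{2F},\qquad \zeta=b\,\frac{y-1}{y+1}.
$$
The limiting dynamics are described by three continuous functions:
$$
H(\zeta)=\max\{\zeta,-2\}^2-b,\qquad \Gamma(\zeta)=\frac{\varepsilon}{b+\max\{\zeta,-2\}},\qquad
m(\zeta)=\begin{cases}\dfrac{2b-\zeta^2}{b^2-\zeta^2},&\zeta\ge-2,\\[2mm] \kappa\,\dfrac{b+\zeta}{b-\zeta},&\zeta\le-2.\end{cases}
$$

**Lemma 1** (One step). *The following hold uniformly on $\Omega$ as $F\to0$, where the subscript $+$ denotes the next iterate.*

*(a) We have $-b\le\zeta\le2-\varepsilon+o(1)$, and $\zeta=2-\varepsilon+o(1)$ at the atoms (2).*

*(b) We have $\gamma=\Gamma(\zeta)+o(1)$ and $F_+/F=m(\zeta)+o(1)$. If $F_+>0$, then $\zeta_+=H(\zeta)+o(1)$.*

*(c) For fixed $\delta>0$ and small $F$, we have $\gamma=1$ if $\zeta\le-2-\delta$, and $\gamma<1$ if $\zeta\ge-2+\delta$.*

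*(d) We have $F_+\le q(\hat x)-v({\rm QR})\le(\kappa^2+o(1))F$.*

*Proof.* By (1), $u=\tau/r$ is bounded. By (2), the atoms form an arc $e=\tau^2/(2\kappa)+O(|\tau|^3)$. Each atom minimizes $s$ among the points of $\Omega$ with the same $t$. Hence $y\le\kappa+o(1)$, with equality on the arc. This is (a).

By (1) and (2), the error after a step of length $\gamma$, divided by $F$, is
$$
1-(1+y)\gamma+Ky\gamma^2+O(r).\tag{3}
$$
This function is analytic in $(r,u,\gamma)$ up to $r=0$. Its value at $\gamma=1$ is $\kappa y+O(r)$, which gives (d). Its derivative there is $(2K-1)y-1+O(r)$, and $(2K-1)y-1$ has the sign of $\zeta+2$. Convexity gives (c).

If $y\le1/(4K)$, the step is a unit step, and (b) follows from (a). Otherwise (3) is uniformly strongly convex and $m(\zeta)$ is bounded away from zero, so it suffices to verify (b) at $r=0$. The unconstrained minimizer is then
$$
\frac{1+y}{2Ky}=\frac{\varepsilon}{b+\zeta}.
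$$
For $\zeta\le-2$ we get $\gamma=1$, $F_+/F=\kappa y=m(\zeta)$ and $y_+=\kappa$. For $\zeta\ge-2$ we get
$$
\frac{F_+}F=1-\frac{(1+y)^2}{4Ky}=m(\zeta),\qquad y_+=\frac{y(1-K\gamma)^2}{m(\zeta)}=\frac{\zeta^2}{2b-\zeta^2},
$$
and hence $\zeta_+=\zeta^2-b$. ∎

By (d), every rate below is also the rate of $q(\hat x_k)-v({\rm QR})$. Parts (a) and (c) settle when unit steps persist.

**Corollary 1.** *Consider a nonterminating run. If $\kappa<\frac12$, then $\gamma_k=1$ for all large $k$. If $\kappa>\frac12$, then $\gamma_k=\gamma_{k+1}=1$ for only finitely many $k$.*

Put $w(\zeta)=\sqrt{b^2-\zeta^2}$. Direct calculation gives, for $|\zeta|\le2$,
$$
m(\zeta)=1-\frac{b\varepsilon}{w(\zeta)^2}\in\Big(0,\frac2b\Big],\qquad w(\zeta^2-b)=|\zeta|\sqrt{m(\zeta)}\,w(\zeta).\tag{4}
$$
These relations extend to $\zeta^2<2b$ if $m$ is given by its first formula.

## 3 Worst-case rate of the IMGE algorithm

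In this section, we show that for $\kappa>\frac12$ the worst case is attained by runs approaching $\zeta^*=(1-\sqrt{1+4b})/2$. This fixed point of $H$ lies in $(-2,\min\{-1,2-\varepsilon\})$.

**Theorem 1** (Worst-case rate). *Under Assumption 1, the maximum of the rate over all starting points in $\Omega$ is*
$$
\bar R(\kappa)=\begin{cases}\kappa^2,&\kappa\le\frac12,\\ 4\big/\big(\sqrt{9+8/\kappa}-1\big)^2,&\kappa\ge\frac12.\end{cases}
$$
*In particular, $\bar R(\kappa)=1-\frac4{3\kappa}+O(\kappa^{-2})$.*

*Proof.* Since $F_k\to0$, Lemma 1 applies to every nonterminating run. If $\kappa\le\frac12$, then $\zeta_k\to2-\varepsilon$, and $m(2-\varepsilon)=\kappa^2$. A run started at a nonoptimal atom close to the solution does not terminate. This settles that case.

Let $\kappa>\frac12$. By (4), $m(\zeta^*)=(\zeta^*)^{-2}=\bar R$. If $|\zeta|\ge|\zeta^*|$, then $m(\zeta)\le\bar R$. If $X=\zeta^2\le X^*=(\zeta^*)^2$, then
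$$
m(\zeta)\,m(H(\zeta))=\begin{cases}\dfrac{\kappa X}{b^2-X},&X\le\varepsilon,\\[2mm] 1-\dfrac{b\varepsilon(X+1)}{X(b^2-X)},&X\ge\varepsilon.\end{cases}
$$
The first expression is increasing. The derivative of the second has the sign of $b^2-X^2-2X$, which is positive because $b=X^*+\sqrt{X^*}$ and $X^*>1$. The product is thus at most its value $\bar R^2$ at $X^*$. For each $k$, either $F_{k+1}\le(\bar R+o(1))F_k$ or $F_{k+2}\le(\bar R^2+o(1))F_k$. The rate is therefore at most $\bar R$.

For attainment, choose a closed interval $J\subset(-2,\min\{-1,2-\varepsilon\})$ centered at $\zeta^*$, and a small $\eta>0$. Call a path in $\Omega\cap\{0<F<\eta\}$ a *crossing* if $\zeta$ stays in $J$ along it and runs from one endpoint of $J$ to the other. A segment joining two nearby atoms with opposite signs of $\tau$ contains a crossing.

Since $|H'|>2$ on $J$, Lemma 1 shows that every crossing has a subpath whose image under one step is a crossing. Intersecting the nested subpaths gives a run with $\zeta_k\in J$ for all $k$. Along it,
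$$
|\zeta_{k+1}-\zeta^*|\ge2|\zeta_k-\zeta^*|-o(1).
$$
Taking upper limits gives $\zeta_k\to\zeta^*$. Hence $F_{k+1}/F_k\to\bar R$. ∎

## 4 Locking of the stepsizes

In this section, we use the fact that every unit step resets $\zeta$ to approximately $2-\varepsilon$. Define
$$
z_1=2-\varepsilon,\qquad z_{j+1}=H(z_j),\qquad N=N(\kappa)=\inf\{j:z_j\le-2\}.
$$
Call $\kappa$ *locking* if $N<\infty$ and $z_N<-2$. In that case, put
$$
R(\kappa)=\Big(\prod_{j=1}^Nm(z_j)\Big)^{1/N}.
$$
The locking values form an open set, on which $R$ is continuous. For $\kappa<\frac12$ we have $N=1$ and $R=\kappa^2$. For $\frac12<\kappa<2$ we have $N=2$ and $R=|\kappa-1|/2$.

**Theorem 2** (Rate for almost every nearby start). *Suppose that Assumption 1 holds and $\kappa$ is locking. There is $\eta>0$ such that $F_k^{1/k}\to R(\kappa)$ for Lebesgue-almost every $(s_1,t_1)\in\Omega$ with $F_1<\eta$. Unless such a run terminates, its stepsizes approach the cycle $\Gamma(z_1),\dots,\Gamma(z_N)$.*

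*Proof.* Suppose that a unit step is taken while $F<\eta$, with $\eta$ small. By Lemma 1, either the run terminates or the next $N$ values of $\zeta$ are $z_j+o(1)$, and exactly the last of them produces a unit step. Over these steps $F$ is multiplied by $R^N+o(1)$. Both conclusions follow by repetition.

It remains to show that the set $Z$ of starts with $0<F<\eta$ that never take a unit step is null. It is empty if $\kappa<\frac12$, so let $\kappa>\frac12$. Fix $0<\delta<\varepsilon/4$ with $(2+\delta)^2<2b$. For small $\eta$, Lemma 1 confines runs from $Z$ to
$$
\zeta\in I_-\cup I_+,\qquad I_-=[-2-\delta,-\sqrt\varepsilon/2],\quad I_+=[\sqrt\varepsilon/2,2].
$$

For either sign of $\tau$, use the coordinates $(\chi,\zeta)$, where $\chi=\log F$. Along these runs the stepsize is the stationary point of (3). By the implicit function theorem, the step map is
$$
\Phi(\chi,\zeta)=(\chi+\log m(\zeta),\ \zeta^2-b)+O(\exp(\chi/2))
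$$
in the $C^1$ sense, with the first formula for $m$. The leading term is bi-Lipschitz on each strip $(-\infty,\log\eta)\times I_\pm$. Hence $\Phi$ is injective on each strip when $\eta$ is small.

Let $d\nu=d\chi\,d\zeta/w(\zeta)$. By (4), the leading term has $\nu$-Jacobian $2/\sqrt m\ge\sqrt{2b}>2$. So $\Phi$ has $\nu$-Jacobian at least some $c>2$.

Fix $a>0$ and put $Z_a=Z\cap\{F\ge a\}$. Split $Z_a$ according to the signs of $\tau_1,\zeta_1,\dots,\zeta_k$. These determine the later signs of $\tau$, because $\tau_+/\tau=\zeta/(b+\zeta)+o(1)$. Thus $\Phi^k$ is injective on each of the $2^{k+1}$ pieces. Each step changes $\chi$ by a bounded amount, so every image has measure $O(k)$. It follows that $c^k\nu(Z_a)=O(k2^k)$, and hence $\nu(Z_a)=0$. ∎

Discarding a null set of starts does not remove the lower bound of Theorem 1.

**Theorem 3** (Robustly slow instances). *For all $\kappa_0,\delta>0$ there is an open interval of locking values $\kappa>\kappa_0$ on which*
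$$
\log(1/R(\kappa))\le(1+\delta)\log(1/\bar R(\kappa)).
$$
*There is also a locking $\kappa>\kappa_0$ with $R(\kappa)=0$.*

*Proof.* Take integers $p>i\ge2$ and $\vartheta\in\{0,\frac12\}$. For $\varepsilon\in[0,1]$, put $\tilde z_p=-\vartheta\sqrt\varepsilon$ and $\tilde z_j=\pm\sqrt{b+\tilde z_{j+1}}$, with the plus sign exactly when $j\le i$. We have $\tilde z_1<2$ at $\varepsilon=0$ and $\tilde z_1>1$ at $\varepsilon=1$. So $\tilde z_1=2-\varepsilon$ for some $\varepsilon\in(0,1)$.

The map $\zeta\mapsto-\sqrt{b+\zeta}$ sends $[-\sqrt b,0]$ into itself, has Lipschitz constant below $2/3$ there, and fixes $\zeta^*$. In particular, $z_j=\tilde z_j>-2$ for $j\le p$, and $z_{p+1}=\vartheta^2\varepsilon-b<-2$. Thus $\kappa$ is locking, with $N=p+1$.

For $j\le i$ we have $2-z_{j+1}\ge2(2-z_j)$. By (4), we also have $\sqrt2\le w(z_{i+1})\le2^i\sqrt{8\varepsilon}$. Hence
$$
4^{-i-1}\le\varepsilon\le2^{2-i}.
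$$
Fix $i$ so large that $\kappa>\kappa_0$. If $\vartheta=0$, then $m(z_N)=0$. If $\vartheta=\frac12$, the contraction gives $\sum_{i<j\le p}|z_j-\zeta^*|=O(1)$. Therefore $\log R=\log\bar R+O(1/p)$ as $p\to\infty$, while $\log\bar R$ stays away from zero. Take $p$ large and use the continuity of $R$ and $\bar R$. ∎

## 5 The square-root law for typical instances

In this section, we let $\kappa$ vary. For $0<\varepsilon\le1$ and $z_1,\dots,z_p\ge-2$, put
$$
D_p=\prod_{j<p}2z_j,\qquad \Pi_p=\prod_{j<p}m(z_j),\qquad \Theta_p=\sum_{j\le p}\frac1{D_j}.
$$
The signs of $z_1,\dots,z_{p-1}$ form the *word* of $\varepsilon$ at time $p$. These numbers are nonzero, since $z_j^2=z_{j+1}+b\ge\varepsilon$.

**Lemma 2** (Dependence on the parameter). *Under these conditions, $\frac14\le\Theta_p\le\frac52$ and*
$$
\Big|\frac{dz_p}{d\varepsilon}\Big|=\frac{2^{p-1}\,\Theta_p\,w(z_p)}{\sqrt{8\varepsilon\,\Pi_p}}.\tag{5}
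$$
*Moreover, the word and the value $z_p$ together determine $\varepsilon$.*

*Proof.* Differentiating $z_{j+1}=z_j^2-b$ gives $dz_p/d\varepsilon=-D_p\Theta_p$. Use (4), $w(z_1)^2=8\varepsilon$ and $w(z_j)^2>b^2-2b>2\varepsilon$ to obtain
$$
|D_j|=\frac{2^{j-1}w(z_j)}{\sqrt{8\varepsilon\,\Pi_j}}\ge2^{j-2}.\tag{6}
$$
Since $D_1=1$ and $2\le D_2\le4$, the bounds on $\Theta_p$ and formula (5) follow. This argument uses only the recursion and $z_j^2<2b$.

Now fix a word $\sigma$ and a value $\tilde z_p\in[-2,2]$, and put $\tilde z_j=\sigma_j\sqrt{b+\tilde z_{j+1}}$. These are smooth functions of $\varepsilon\in(0,1]$ with $\tilde z_j^2<2b$. At any zero of $\tilde z_1-(2-\varepsilon)$, the derivative of this function is the sum $\Theta_p$ formed from the $\tilde z_j$, which is positive. So there is at most one zero. ∎

**Corollary 2.** *Almost every $\kappa>0$ is locking.*

*Proof.* The values $\kappa<2$ were treated in Section 4. For $h>0$, sum over the $2^{p-1}$ words and use (4), (5) and $w(\zeta)\ge\sqrt{4-\zeta^2}$. The set $\{\varepsilon\in[h,1]:N>p\}$ then has measure at most $4\sqrt8\,\pi(1+h/2)^{-(p-1)/2}$, which tends to zero. The polynomial equations $z_p=-2$ have only countably many solutions. ∎

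From now on, $\kappa$ is uniform on $[\kappa_0,2\kappa_0]$ and $h=1/\kappa_0\to0$. Thus $\varepsilon$ has density $2h/\varepsilon^2$ on $[h,2h]$. Put $V_j=z_j/\sqrt\varepsilon$, so that $N-1$ is the first index with $|V_j|\le1$. Define
$$
\ell(v)=\begin{cases}\log(3/v^2),&|v|\le1,\\ -\log\big(1-\frac2{3v^2}\big),&|v|>1.\end{cases}
$$
The next lemma attributes the decrease over a cycle to the visits of $z_j$ near zero.

**Lemma 3** (Decrease over a cycle). *Uniformly over locking $\kappa\to\infty$,*
$$
N\log(1/R)=(1+o(1))\sum_{j<N}\ell(V_j).
$$

*Proof.* Let $a=2+\varepsilon/3+O(\varepsilon^2)$ be the positive root of $a^2=a+b$, and put $G(\zeta)=(a^2-\zeta^2)/w(\zeta)^2$. By (4),
$$
m(z_j)\frac{G(z_{j+1})}{G(z_j)}=1-\frac{b-a}{z_j^2}=1-\frac{2/3+O(\varepsilon)}{V_j^2}\qquad(j\le N-2).
$$
Multiply these identities. The remaining factors satisfy $G(z_1)\to\frac23$, $G(z_{N-1})\to1$, $m(z_{N-1})\to1$ and $m(z_N)=(\frac12+o(1))V_{N-1}^2$. Now take logarithms. The additive error is absorbed because $\ell(V_{N-1})\ge\log3$. ∎

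Fix $\mu,\theta>0$, and put
$$
W_p=\mathbf 1_{\{N>p\}}\exp\Big(-\mu p\sqrt\varepsilon-\theta\sum_{j<p}\ell(V_j)\Big),\qquad W=\sqrt\varepsilon\sum_{p\ge1}W_p\le\frac1\mu .
$$

**Lemma 4** (Equidistribution). *If $g$ is piecewise continuous and $|g(v)|=O(1/(1+v^2))$, then*
$$
\mathbb E\sum_{p\ge1}W_p\,g(V_p)=\frac{\mathbb EW}{2\pi}\int_{\mathbb R}g+o(1).
$$

*Proof.* **Step 1: a density bound.** By (4), $w(z_{j+1})\le2w(z_j)$ for $j<N$. If also $w(z_j)\le1$, then $z_{j+1}=b^2-b-w(z_j)^2\ge1$. Since $w(z_1)\le4\sqrt h$, we have $z_j\ge1$ up to an index $p_0$ with $2^{-p_0}=O(\sqrt h)$.

For $p>p_0$, therefore, only $O(2^p\sqrt h)$ words occur. By Lemma 2, each contributes $O(2^{-p}h^{-1/2})/\sqrt{4-\zeta^2}$ to the density of $z_p$ on $\{N>p\}$. That density is thus $O(1)/\sqrt{4-\zeta^2}$. For $p\le p_0$ we have $g(V_p)=O(h)$. Consequently, for all $p$,
$$
\mathbb E\,W_p|g(V_p)|+\mathbb E\sqrt\varepsilon\,W_p=O\big(\sqrt h\exp(-\mu p\sqrt h)\big).\tag{7}
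$$

Put $L=2\lceil\log_2(1/h)\rceil$ and $L'=\lfloor L/16\rfloor$. By (7), the indices $p<2L$ contribute $o(1)$. All estimates below are uniform in $p\ge2L$.

**Step 2: most words are good.** Fix $\delta\in(0,1)$ and put $J=[-2+\delta,2-\delta]$, so that $w\ge\sqrt\delta$ on $J$. Let $P_\sigma$ be the set of $\varepsilon\in[h,2h]$ with $N>p$, word $\sigma$, and $z_p\in J$. A word with $P_\sigma\neq\emptyset$ is *good* if:

- the closure of $P_\sigma$ contains neither $h$, nor $2h$, nor a parameter with $z_j=-2$ for some $j<p$;
- the last $L$ signs of $\sigma$ contain no $L'$ consecutive plus signs.

If $z_j=-2$ and $z_p\in J$, then $\sqrt\delta\le2^{p-j}w(-2)$, so $2^j=O_\delta(2^p\sqrt h)$. By Lemma 2 and Step 1, there are at most $1+O(2^j\sqrt h)$ such parameters for each $j$. Each determines its word. Hence at most $p+2+O_\delta(2^ph)$ words fail the first condition. At most $O(L2^{-L'}2^p\sqrt h)$ fail the second. Both counts are $o(2^p\sqrt h)$, so the bad words contribute only $o(1)/\sqrt{4-\zeta^2}$ to the density on $J$.

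For a good word, $P_\sigma$ is compact, and by Lemma 2 its image under $z_p$ is open in $J$. Thus $z_p$ maps $P_\sigma$ bijectively onto $J$, and $P_\sigma$ is an interval.

**Step 3: distortion on a good word.** By (5), $z_j$ varies over $P_\sigma$ by $O_\delta(2^{j-p})$. The same bound holds for $\varepsilon=2-z_1$. For $j<p$, the quantities $\log m(z_j)$ and $\ell(V_j)$ are $O(1/h)$-Lipschitz in $(z_j,\varepsilon)$, because $w(z_j)^2\ge4\varepsilon$, $m(z_j)\ge\frac25$ and $|V_j|>1$. Their sums over $j<p-L$ therefore vary by $O_\delta(2^{-L}/h)=o(1)$.

For $p-L\le j\le p$ we have $w(z_j)\ge\sqrt\delta\,2^{-L'}$. Otherwise Step 1 would give either $w(z_p)<\sqrt\delta$ or a forbidden run of plus signs. Also $|z_j|\ge w(z_{j+1})/b$ for $j<p$, by (4). Hence
$$
|\log m(z_j)|+\ell(V_j)=O_\delta(h^{3/4})\qquad(p-L\le j<p),
$$
and these terms sum to $o(1)$.

Finally, $\Theta_p=\frac43+o(1)$. This follows from (6), since $D_j\to4^{j-1}$ for each fixed $j$. We conclude that $\varepsilon$, $\Pi_p$, $\Theta_p$ and $W_p$ are constant on $P_\sigma$ up to factors $1+o(1)$.

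**Step 4: summation.** By (5) and Step 3, the image under $z_p$ of the measure $W_p\,d\mathbb P$ on a good $P_\sigma$ has density $(1+o(1))c_\sigma/\sqrt{4-\zeta^2}$ on $J$. Here $\sum_\sigma c_\sigma=O(\exp(-\mu p\sqrt h))$. Choose $\varepsilon_\sigma\in P_\sigma$. Substituting $\zeta=\sqrt{\varepsilon_\sigma}\,v$ and using dominated convergence gives
$$
\mathbb E[W_pg(V_p);P_\sigma]=c_\sigma\sqrt{\varepsilon_\sigma}\Big(\tfrac12\int g+o(1)\Big).
$$
Integrating the same density over $J$ gives
$$
\mathbb E[\sqrt\varepsilon\,W_p;P_\sigma]=c_\sigma\sqrt{\varepsilon_\sigma}\big(\pi+O(\sqrt\delta)+o(1)\big).
$$
Steps 1 and 2 control the bad words and the event $z_p\notin J$. Altogether,
$$
\Big|\mathbb E\,W_pg(V_p)-\frac{\int g}{2\pi}\,\mathbb E\sqrt\varepsilon\,W_p\Big|\le\big(O(\sqrt\delta)+o(1)\big)\sqrt h\exp(-\mu p\sqrt h).
$$
Sum over $p$, let $h\to0$, and then let $\delta\to0$. ∎

We can now state the main result. Let $\xi$ be exponential with mean 1. Given $\xi$, let $\mathcal P$ be a Poisson process on $(1,\infty)$ with constant intensity $\xi$. Let $U$ be independent of both and uniform on $(0,1)$. Put
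$$
Y=\log\frac3{U^2}-\sum_{v\in\mathcal P}\log\Big(1-\frac2{3v^2}\Big).
$$
Since $\ell$ is integrable, $0<Y<\infty$ almost surely.

**Theorem 4** (Square-root law). *If $\kappa$ is uniform on $[\kappa_0,2\kappa_0]$ and $\kappa_0\to\infty$, then*
$$
\Big(\frac{N(\kappa)}{\sqrt\kappa},\ \sqrt\kappa\,\log\frac1{R(\kappa)}\Big)\ \longrightarrow\ \Big(\frac{\pi\xi}{\sqrt2},\ \frac{\sqrt2\,Y}{\pi\xi}\Big)\quad\text{in distribution}.
$$
*In particular, for each $\delta>0$ there is $c>1$ such that, for all large $\kappa_0$, with probability at least $1-\delta$,*
$$
\frac{\sqrt\kappa}c\le\frac1{\log(1/R(\kappa))}\le c\sqrt\kappa .
$$

*Proof.* Put
$$
g_0(v)=\mathbf 1_{\{|v|\le1\}}\exp(-\theta\ell(v)),\qquad g_1(v)=1-\mathbf 1_{\{|v|>1\}}\exp(-\theta\ell(v)).
$$
Both satisfy the hypothesis of Lemma 4. We have $W_pg_1(V_p)=W_p-\exp(\mu\sqrt\varepsilon)W_{p+1}$. Summing gives $\sum_pW_pg_1(V_p)=1-\mu W+o(1)$, uniformly in $\varepsilon$. Lemma 4 then yields
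$$
\mathbb EW\to\frac{2\pi}{2\pi\mu+\int g_1}.
$$

Only the term $p=N-1$ is nonzero in $\sum_pW_pg_0(V_p)$. A second use of Lemma 4 gives
$$
\mathbb E\exp\Big(-\mu(N-1)\sqrt\varepsilon-\theta\sum_{j<N}\ell(V_j)\Big)\to\frac{\int_0^1\exp(-\theta\ell)}{1+\pi\mu+\int_1^\infty(1-\exp(-\theta\ell))}.
$$
By the exponential formula for Poisson processes, the right side equals $\mathbb E\exp(-\mu\pi\xi-\theta Y)$. The continuity theorem for Laplace transforms and Lemma 3 show that $(N\sqrt\varepsilon,\,N\log(1/R))$ converges in law to $(\pi\xi,Y)$. Substitute $\varepsilon=2/\kappa$ and take the quotient. ∎

## 6 Conclusion

On regular instances, the sublinear bounds for IMGE with exact line search improve to a linear rate, and Theorems 1–4 show how far. For large $\kappa$, a unit decrease of $\log F_k$ costs $(\frac34+o(1))\kappa$ eigenpairs in the worst case. Some open sets of instances come arbitrarily close to this cost from almost every nearby start. For typical $\kappa$ and almost every nearby start, the cost is of order $\sqrt\kappa$, with the limit law of Theorem 4.

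These results are asymptotic in $k$ and concern exact line search only. The neighborhood in Theorem 2 depends on the instance. We have not proved that its conclusion holds for almost every start in all of $\Omega$.

## Appendix A. Failure of the recovery-free guarantee when $\lambda_1=0$

Theorems 8 and 9 of [1] state that $q(\hat x_k)-v({\rm QR})=O(1/\sqrt k)$. Their proof uses identity (1) with a minus sign before the square. The statements themselves fail, even if $A-\omega B$ has simple eigenvalues for every $\omega$.

**Proposition 1.** *Let $A={\rm diag}(\frac12,1,\frac32)$, $B=C=I$, $\alpha=\frac14$ and $\beta=\frac94$. Start at any interior point of $\Omega$ with $F_1<\frac18$ and $t_1$ irrational. Under either exact line search or $\gamma_k=2/(k+2)$,*
$$
q(\hat x_k)-v({\rm QR})=\tfrac18\qquad\text{for all }k\ge1 .
$$

*Proof.* Here $\Omega=\{\frac14\le t\le\frac94,\ \frac t2\le s\le\frac{3t}2\}$, $t^*=1$, $v({\rm QR})=-\frac12$ and $e=s-t/2$. If $t_k\ne1$, the atom is $(\frac18,\frac14)$ or $(\frac98,\frac94)$. Both have value $-\frac38$, so it suffices to show that $t_k\neq1$ for all $k$.

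Under the diminishing rule, $t_k$ remains irrational. Under line search, suppose that $e_k>0$, $t_k\ne1$ and $F_k<\frac18$. The iterate is not optimal and is better than the atom, so $0<\gamma_k<1$. Hence $e_{k+1}=(1-\gamma_k)e_k>0$, and stationarity gives
$$
\big(\tfrac12-\omega(t_{k+1})\big)(\hat t_k-t_k)=e_k>0 .
$$
Thus $t_{k+1}\ne1$, and the claim follows by induction. ∎
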